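\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbb{I}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\PC}{\mathcal{P}_{\mathcal{C}}}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Convergence Proof for Reserve Price Optimization\\ in First Price Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
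\maketitle

\begin{abstract}
A seller in a first-price auction can tune its reserve price by following noisy, biased estimates of the slope of revenue. Feng, Lahaie, Schneider and Ye bounded the convergence rate of this method in terms of the bias and variance of the estimates. We give a simpler proof of their theorem. Instead of tracking revenue, we track the integral of the \emph{sign} of its derivative. An exact gradient step raises this potential by exactly the length of the step, and an error in the step costs at most the size of the error. One telescoping sum and one Chernoff bound then finish the proof. With the same algorithm and step sizes, the argument also improves the term $T^{-1/2}$ in the $T$-round bound to $T^{-1}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Raising the reserve price in a first-price auction loses some sales and pushes up some of the remaining bids. A seller who does not know how its bidders respond has to find the balance by experiment. Feng, Lahaie, Schneider and Ye~\citep{FLSY} proposed to post two nearby reserves, estimate the slope of the revenue curve from the resulting bids, and take a projected gradient step. Their main theorem (Theorem~3.1 of~\citep{FLSY}, stated formally as Theorem~C.2) turns bounds on the bias and variance of the slope estimate into a rate of convergence to a stationary reserve. Every convergence rate in their paper is derived from it.

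In this work we revisit the proof of that theorem. The existing argument is the standard one for non-convex optimization in any dimension. A reserve price, however, is a single number in a bounded interval, and using this fact removes most of the argument.

\subsection*{Our Results}

Let $\mu$ be the revenue curve, and suppose $\mu'$ is $L$-Lipschitz. Our proof rests on the potential
\[
\Phi(r)=\int^r \sgn \mu'(u)\,du .
\]
An exact gradient step with learning rate at most $1/L$ cannot jump over a zero of $\mu'$, so it raises $\Phi$ by exactly the distance travelled. Since $\Phi$ is $1$-Lipschitz and reserves lie in $[0,1]$, summing over the rounds gives
\[
\text{total length of the exact steps}\ \le\ 1+\text{total error in the steps taken}.
\]
This is Lemma~\ref{lem:potential}, and it is the whole optimization part of the proof. A Chernoff bound for the right-hand side yields the convergence theorem. The complete proof is in Appendix~\ref{app:main} and uses no result of~\citep{FLSY}.

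The formal theorem of~\citep{FLSY} concerns an estimate that is an average of bounded terms. We prove it for all parameter values when the terms are independent within a round, as they are when they come from separate auctions. The statement in~\citep{FLSY} does not mention independence, and the Bernstein inequality used there (Lemma~C.3) is asserted for correlated terms too, so we also treat that reading. Our lemma gives the same bound under arbitrary dependence provided the failure probability is at least $\exp(-T^{1/4})$, and slightly below this threshold the bound is false (Appendix~\ref{app:dependent}).

Finally, we recover the rates of~\citep{FLSY} for the naive and bid truncation estimators, with better exponents for a smaller number of rounds.

\subsection*{Related Work}

The model, algorithm and estimators are all due to~\citep{FLSY}. Their analysis belongs to the literature on \emph{non-convex projected gradient methods}, and the simplest earlier route to the theorem that we know is to adapt the argument of Ghadimi, Lan and Zhang~\citep[Theorem~2 and Corollary~3]{GLZ}. That route bounds the objective by a quadratic, invokes the variational inequality for the projection, controls a cross term between the error and the step, and then converts the noisy projected gradient into the true one. Our proof has no quadratic term, variational inequality or cross term, and it bounds the true projected gradient directly. It also dispenses with the union bound over rounds used in~\citep{FLSY}. In exchange, it is specific to an interval.

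The closest idea comes from work on \emph{path lengths of gradient descent}. It is well known that short exact steps do not overshoot in one dimension. Gupta, Balakrishnan and Ramdas~\citep[Theorem~16]{GBR} bound the path length of exact gradient descent on separable quasiconvex functions by a coordinatewise descent argument, and Lemma~\ref{lem:potential} can be viewed as an extension of the one-dimensional case of their bound. When $\mu$ has a single peak and no flat stretches, $-\Phi$ is the distance to the peak up to a constant, a measure of progress that is classical in stochastic approximation~\citep{KW}. The potential $\Phi$ keeps the accounting valid when errors carry the iterate from one hill to another. We are not aware of an earlier use of it for this purpose.

Our work is also related to the \emph{complexity of finding stationary points in one dimension}~\citep{CBS,ZS}, which has been studied for exact oracles on the whole line. The probabilistic steps below are standard: the exponential moment calculation behind Bernstein's inequality~\citep{BLM}, and amplification of confidence by repetition.

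\section{Preliminaries}\label{sec:prelim}

We follow the model of~\citep{FLSY}. In each auction the highest value $v\in[0,1]$ is drawn afresh from an unknown distribution. Facing reserve $r$, a representative bidder bids $b(r,v)$, which is $0$ if $v<r$ and lies in $[r,v]$ otherwise. The seller's expected revenue is $\mu(r)=\E[b(r,v)]$.

The seller keeps its reserve in a closed interval $\cC\subseteq[0,1]$, and $\Pi(x)$ denotes the point of $\cC$ nearest to $x$. Throughout, $\mu$ is \emph{$L$-smooth}: it has an $L$-Lipschitz derivative on an interval containing $\cC$ and all posted reserves.

\subsection*{Response Models}

The convergence theorem needs no further assumption on bidding. The following model is used only in Section~\ref{sec:vr}.

\begin{definition}[\citep{FLSY}]\label{def:response}
A bidder has \emph{$\eps$-bounded response} if $b(r,v)=b(0,v)$ whenever $b(0,v)\ge r$, and $b(r,v)$ is a possibly random point of $[r,r+\eps]$ whenever $b(0,v)<r\le v$.
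\end{definition}

\section{Gradient Descent Framework}\label{sec:method}

Algorithm~\ref{alg:gd} is the method of~\citep{FLSY}, with the parameters fixed in their theorem: the two test reserves are $\delta\in(0,1)$ apart, and a budget of $N$ pairs of auctions is divided evenly among $T$ rounds.

\begin{algorithm}[ht]
\caption{Projected gradient updates for the reserve price~\citep{FLSY}.}\label{alg:gd}
\begin{algorithmic}
\STATE {\bf Input:} $r_1\in\cC$, learning rates $\alpha_1,\dots,\alpha_T>0$, spacing $\delta$, batch size $n=N/T$.
\FOR{$t=1,\dots,T$}
\STATE Run $n$ auctions at each of the reserves $r_t^{\pm}=r_t\pm\delta/2$.
\STATE Form a slope estimate $\hat G_t$ from the bids.
\STATE Set $r_{t+1}=\Pi(r_t+\alpha_t\hat G_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $\E_t$ for expectation given the history before round $t$. The quality of an estimate is measured by
\[
\Bias(\hat G_t)=\Big|\E_t[\hat G_t]-\frac{\mu(r_t^+)-\mu(r_t^-)}{\delta}\Big|,
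\qquad
\Var(\hat G_t)=\E_t\big[(\hat G_t-\E_t[\hat G_t])^2\big].
\]
Stationarity is measured by the \emph{gradient mapping}
\[
\PC^t=\frac{\Pi(r_t+\alpha_t\mu'(r_t))-r_t}{\alpha_t},
\]
which equals $\mu'(r_t)$ unless the exact step would leave $\cC$. Constants in $\cO(\cdot)$ depend only on $L$ and on the constants in the $\Theta(\cdot)$ choices of parameters. The notation $\tO(\cdot)$ also hides logarithms of the inverse failure probability.

\begin{theorem}[Informal Restatement of Theorems~\ref{thm:main} and~\ref{thm:dependent}]\label{thm:informal}
Let $\alpha_t=\Theta(T^{-1/2})$. If every estimate has bias at most $B$ and variance at most $V$, then with high probability
\[
\min_{t\in[T]}|\PC^t|^2=\tO\big(T^{-1}+\delta^2+B^2+V\big).
\]
\end{theorem}

This implies Theorem~3.1 of~\citep{FLSY}, whose bound is $\tO(T^{-1/2}+\delta^2+B^2+V+(T/N)^2)$. A $T^{-1}$ term is also available from the analysis of~\citep{GLZ} if one switches to a constant learning rate. Here the learning rates are left as they were.

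\subsection*{Naive Gradient Estimation}

Fix a round, and let $X_i^{\pm}\in[0,1]$ be the bids observed at $r^{\pm}$. The estimate $\hat G=\frac1{n\delta}\sum_{i=1}^n(X_i^+-X_i^-)$ has no bias. Its variance is at most $1/(2n\delta^2)$, because the bids are independent and each has variance at most $1/4$. Substituting in Theorem~\ref{thm:informal} gives the following.

\begin{corollary}
With the naive estimator, $\min_t|\PC^t|^2=\tO(T^{-1}+\delta^2+T/(N\delta^2))$. For $T=N^{1/2}$ and $\delta=\Theta(N^{-1/8})$ this is the rate $\tO(N^{-1/4})$ of~\citep[Corollary~3.1]{FLSY}. For $T=N^{1/3}$ and $\delta=\Theta(N^{-1/6})$ it is $\tO(N^{-1/3})$.
\end{corollary}

\section{Variance Reduced Gradient Estimation}\label{sec:vr}

We next apply the theorem to the bid truncation estimator of~\citep{FLSY}. Write $x_+=\max(x,0)$. Every bid satisfies $b(r,v)=(b(r,v)-r)_++r\,\1\{v\ge r\}$, which gives their decomposition
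\[
\mu(r)=E(r)+rD(r),\qquad E(r)=\E[(b(r,v)-r)_+],\quad D(r)=\Pr[v\ge r].
\]
Accordingly, let $\hat G=\hat G_E+\hat G_D$, where the bias of each part is measured against the difference quotient of the corresponding component. The demand part $\hat G_D$ comes from a model fitted before the round, so it contributes no variance. The bidding part is
\[
\hat G_E=-\frac1{n\delta}\sum_{i=1}^n Y_i,\qquad Y_i=\min\{(X_i^--r^-)_+,\ \delta\}.
\]
The next statement is Theorem~4.2 of~\citep{FLSY} with the bias bound halved. Appendix~\ref{app:truncation} gives a direct proof.

\begin{theorem}\label{thm:truncation}
Under $\eps$-bounded response, $\Bias(\hat G_E)\le\eps/\delta$ and $\Var(\hat G_E)\le 1/(4n)$.
\end{theorem}

Together with Theorem~\ref{thm:informal}, this gives the following rate.

\begin{corollary}
Assume $\eps$-bounded response and $\Bias(\hat G_D)\le\eps_D/\delta$, and take $\delta=\Theta(\sqrt{\eps+\eps_D})$. Then $\min_t|\PC^t|^2=\tO(\eps+\eps_D+T^{-1}+T/N)$. For $T=N^{2/3}$ this is the rate $\tO(\eps+\eps_D+N^{-1/3})$ of~\citep[Corollary~4.1]{FLSY}. For $T=N^{1/2}$ it is $\tO(\eps+\eps_D+N^{-1/2})$.
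\end{corollary}

Theorem~\ref{thm:informal} also applies to estimators that sort the bids, such as the quantile truncation of~\citep{FLSY}. We do not revisit the bias and variance of that estimator.

\appendix

\section{Proofs}

\subsection{Formal convergence rate}\label{app:main}

Part (b) below is Theorem~C.2 of~\citep{FLSY}, in which $\delta$ serves as both the spacing and the failure probability. Part (a) is the sharper bound that our proof produces.

\begin{theorem}\label{thm:main}
Let $\mu$ be $L$-smooth, and suppose that $\Bias(\hat G_t)\le B$ and $\Var(\hat G_t)\le V$ in every round. Suppose also that $\hat G_t=\frac1n\sum_{i=1}^n\hat G_{i,t}$, where the terms are independent given the history and $|\hat G_{i,t}|\le C$ for some $C>0$.
\begin{enumerate}
\item[(a)] If all $\alpha_t\le1/L$ and $A=\sum_t\alpha_t$, then for every $p\in(0,1)$, with probability at least $1-p$,
\[
\min_{t\in[T]}|\PC^t|\ \le\ \frac1A+\frac{L\delta}2+B+2\sqrt{V\ln(2/p)}+\frac{4C\ln(2/p)}{n}.
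\]
\item[(b)] If $\alpha_t=\Theta(T^{-1/2})$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:flsy}
\min_{t\in[T]}|\PC^t|^2\le\cO\bigg(\frac1{\sqrt T}+\Big(\delta+B+\frac{CT\ln(2T/\delta)}{N}+\sqrt{V\ln(2T/\delta)}\Big)^2\bigg).
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses one lemma, which holds for arbitrary real numbers $\hat G_t$.

\begin{lemma}\label{lem:potential}
If all $\alpha_t\le1/L$, then
$\displaystyle\sum_{t=1}^T\alpha_t|\PC^t|\le1+\sum_{t=1}^T\alpha_t|\hat G_t-\mu'(r_t)|$.
\end{lemma}

\begin{proof}
Let $\Phi(r)=\int_{r_1}^r\sgn\mu'(u)\,du$, and let $y_t=\Pi(r_t+\alpha_t\mu'(r_t))$ be the result of the exact step. If $u$ lies strictly between $r_t$ and $y_t$, then $|\mu'(u)-\mu'(r_t)|\le L|u-r_t|<|\mu'(r_t)|$, so $\mu'(u)$ has the sign of $\mu'(r_t)$, which is the sign of $y_t-r_t$. Therefore
\[
\alpha_t|\PC^t|=|y_t-r_t|=\Phi(y_t)-\Phi(r_t)\le\Phi(r_{t+1})-\Phi(r_t)+\alpha_t|\hat G_t-\mu'(r_t)|,
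\]
where the inequality holds because $\Phi$ and $\Pi$ are $1$-Lipschitz. Sum over $t$, and use $\Phi(r_{T+1})-\Phi(r_1)\le|r_{T+1}-r_1|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\xi_t=\hat G_t-\E_t[\hat G_t]$. By the mean value theorem, $(\mu(r_t^+)-\mu(r_t^-))/\delta$ is within $L\delta/2$ of $\mu'(r_t)$. Dividing Lemma~\ref{lem:potential} by $A$ thus gives
\begin{equation}\label{eq:pathwise}
\min_t|\PC^t|\le\frac1A+\frac{L\delta}2+B+Z,\qquad\text{where } Z=\sum_t\frac{\alpha_t}{A}|\xi_t|.
\end{equation}
To bound $Z$, put $\ell=\ln(2/p)$ and $1/\lambda=\sqrt{V/\ell}+2C/n$. Given the history, $\xi_t$ is a sum of independent centered terms of absolute value at most $2C/n\le1/\lambda$, whose variances add up to at most $V$. Applying $e^x\le1+x+x^2$ (valid for $|x|\le1$) to each term gives $\E_t[e^{\pm\lambda\xi_t}]\le e^{\lambda^2V}\le e^{\ell}$. By convexity, $\E[e^{\lambda Z}]\le\max_t\E[e^{\lambda|\xi_t|}]\le2e^{\ell}$. Markov's inequality now shows that, except with probability at most $2e^{-\ell}=p$,
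\[
Z\le2\ell/\lambda=2\sqrt{V\ell}+4C\ell/n .
\]

(b) If all $\alpha_t\le1/L$, square (a) with $p=\delta$, $n=N/T$ and $A=\Theta(\sqrt T)$. If some $\alpha_t>1/L$, then for that round $|\PC^t|^2\le\alpha_t^{-2}<L^4\alpha_t^2=\cO(1/T)$. In both cases \eqref{eq:flsy} holds, even with $1/T$ in place of $1/\sqrt T$.
\end{proof}

\subsection{Estimates with dependent terms}\label{app:dependent}

Inequality~\eqref{eq:pathwise} does not use the form of $\hat G_t$. It therefore also gives a guarantee from the bias and variance alone, whose square is Theorem~\ref{thm:informal}.

\begin{theorem}\label{thm:dependent}
Let $\mu$ be $L$-smooth and $\alpha_t=\Theta(T^{-1/2})$. Suppose only that $\Bias(\hat G_t)\le B$ and $\Var(\hat G_t)\le V$ in every round. Then for every $p\in(0,1)$, with probability at least $1-p$,
\[
\min_{t\in[T]}|\PC^t|\le\cO\Big(\frac{\ln(2/p)}{\sqrt T}\Big)+\frac{L\delta}2+B+2\sqrt V .
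\]
In particular, \eqref{eq:flsy} holds with probability at least $1-\delta$ whenever $\delta\ge\exp(-T^{1/4})$.
\end{theorem}

\begin{proof}
Let $k=\lceil\log_2(1/p)\rceil$. If $k>T$, then $|\PC^1|\le1/\alpha_1=\cO(k/\sqrt T)$. If some $\alpha_t>1/L$, then $|\PC^t|\le 1/\alpha_t<L^2\alpha_t=\cO(1/\sqrt T)$. Otherwise, cut the run into $k$ consecutive blocks of at least $\lfloor T/k\rfloor$ rounds, and apply \eqref{eq:pathwise} to each block, where $1/A=\cO(k/\sqrt T)$. Given the history before a block, its $Z$ has mean at most $\sqrt V$, and so exceeds $2\sqrt V$ with probability at most $1/2$. The probability that this happens in every block is at most $2^{-k}\le p$. For the last claim, take $p=\delta$ and note that $\ln^2(2/\delta)/T=\cO(T^{-1/2})$.
\end{proof}

For dependent terms the restriction on $\delta$ is necessary, up to logarithmic factors in the exponent. To see this, take $T$ large and set
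\[
\cC=[\tfrac14,\tfrac34],\quad r_1=\tfrac14,\quad \alpha_t=T^{-1/2},\quad m=\Big\lfloor\frac{T^{3/4}}{\ln T}\Big\rfloor,\quad \eta=\frac{\sqrt T}{4m},\quad \delta=\tfrac12T^{-2T/m}.
\]
Then $\ln(1/\delta)=\Theta(T^{1/4}\ln^2T)$. Let the value be $1$ with probability $\eta$ and $0$ otherwise, and let $b(r,1)=r$, so that $\mu(r)=\eta r$. Independently in each round, let all $n=T^2$ terms equal $-\sqrt T$ with probability $T^{-2}$, and let them all equal $\eta$ otherwise. We may take $C=\sqrt T$, $B=2T^{-3/2}$ and $V=4/T$, so the right-hand side of \eqref{eq:flsy} is $\cO(T^{-1/2})$.

A negative estimate resets the reserve to $1/4$, and any other round raises it by at most $1/(4m)$. With probability at least $T^{-2T/m}=2\delta$, every $m$th round is a reset. On this event the reserve stays below $1/2$, and $|\PC^t|^2=\eta^2\ge T^{-1/2}(\ln T)^2/16$ for all $t$. Hence \eqref{eq:flsy} fails with probability greater than $\delta$.

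\subsection{Proof of Theorem~\ref{thm:truncation}}\label{app:truncation}

\begin{proof}
The variables $Y_i/\delta$ are independent and lie in $[0,1]$, which gives the variance bound. For the bias, evaluate both reserves at the same value $v$, and let $h^{\pm}=(b(0,v)-r^{\pm})_+$. By Definition~\ref{def:response}, $(b(r^{\pm},v)-r^{\pm})_+=h^{\pm}+z^{\pm}$ for some $z^{\pm}\in[0,\eps]$. Since $\min\{h^-,\delta\}=h^--h^+$, the truncated bid is
\[
Y=\min\{h^-+z^-,\delta\}=h^--h^++z\qquad\text{for some } z\in[0,z^-].
\]
Therefore $\delta\cdot\Bias(\hat G_E)=|E(r^+)-E(r^-)+\E[Y]|=|\E[z^+-(z^--z)]|\le\eps$, as both $z^+$ and $z^--z$ lie in $[0,\eps]$.
\end{proof}

\end{document}
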